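# Which measurement errors can be cancelled by complex noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding simulated imaginary noise to an error-prone covariate removes the bias caused by normal measurement error. This study determines all error distributions for which some independent complex noise does the same. In every dimension, an error $U$ can be cancelled if and only if its characteristic function has no real zero and $\mathbb E\exp(c\|U\|^{1/2})<\infty$ for every $c>0$. Thus Laplace and gamma errors can be cancelled exactly, while Student and lognormal errors cannot. The proof rests on an analogue of Bochner's theorem for complex random vectors, in which smoothness replaces positive definiteness. For a scalar error we find the narrowest strip that can hold the noise, and show that its width is the exact exponential rate of the Monte Carlo cost of kernel smoothing. We also show that the usual noise is suboptimal for kernel smoothing with normal errors, and that noise depending on the observation can overcome zeros of the characteristic function. The results extend complex error estimation of a circular regression function to non-normal errors.

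**MSC:** Primary 62G08, 60E10; secondary 62H11.

**Keywords:** Complex error, corrected score, deconvolution, Gevrey class, measurement error.

## 1. Introduction

Covariates such as wind speed and dietary intake are recorded with error. A statistic evaluated at the recorded value is then usually biased for the same statistic at the true value. When the error is normal there is a simple remedy. One adds $i=\sqrt{-1}$ times an independent copy of the error, and evaluates the error-free formula at the resulting complex number. The added noise depends neither on the formula nor on the distribution of the true covariate.

This device goes back to Stefanski (1989). Stefanski and Cook (1995) related it to simulation-extrapolation, and Novick and Stefanski (2002) built Monte Carlo corrected scores on it. Woolsey and Huang (2025a) used it in regression of a circular response, to correct both local linear weights and a cross validation loss. All these corrections assume normal errors. Section 3.4 of the last paper considers the same construction for a general error, and notes that a suitable noise may not exist. Woolsey and Huang (2025b) set exact correction aside, and used hypercomplex constants to target the first four terms in the Taylor expansion of the bias.

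Two related problems have been studied outside statistics. Purely imaginary noise leads to van Dantzig's problem on pairs of characteristic functions (Lukacs, 1968; Konstantopoulos, Patie and Sarkar, 2024). In physics, one seeks to replace a complex weight on $\mathbb R^d$ by a probability measure on $\mathbb C^d$ (Salcedo, 1997; Weingarten, 2002). The closest existence theorem is that of Salcedo (2007). It covers Schwartz weights on $\mathbb R^d$ with polynomial test functions, and smooth weights on tori and compact groups. Our problem differs in two ways. The reciprocal of a characteristic function need not be the Fourier transform of any weight. Moreover, kernel smoothing requires test functions beyond polynomials, an extension suggested by Salcedo (1997), and this creates an obstruction in the tails.

We give a necessary and sufficient condition for exact cancellation. Section 2 formulates the problem. Section 3 presents the characterization, explicit noises for common errors, and results for noise that depends on the observation. Section 4 determines the Monte Carlo cost and treats circular regression. Section 5 discusses limitations. The proofs are in the appendices.

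## 2. Complex error correction

### 2.1 The measurement error model

Suppose that $W=X+U$ is observed in place of $X\in\mathbb R^d$. The error $U$ is independent of $X$ and of the response, and has a known characteristic function $\phi_U$. If $d=1$, $U\sim N(0,\sigma_u^2)$, and $Z$ is an independent standard normal variable, then $U+i\sigma_uZ$ is rotation invariant. Consequently, for entire functions $g$ of moderate growth,

$$\mathbb E\{g(W+A)\mid X\}=g(X), \tag{1}$$

where $A=i\sigma_uZ$. We seek a noise $A$ that achieves (1) for a non-normal error, without requiring rotation invariance.

Throughout, $\|\cdot\|$ is the maximum norm, and $t\cdot z=\sum_kt_kz_k$ involves no conjugation. Identities between expectations are understood to include absolute convergence.

### 2.2 Cancellation

We say that a $\mathbb C^d$-valued random vector $A$, independent of $U$, *cancels* $U$ if

$$\mathbb E\exp\{it\cdot(U+A)\}=1\quad\text{for all }t\in\mathbb R^d. \tag{2}$$

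This asks for (1) only when $g$ is a sine or a cosine, but it implies much more. Define

$$\omega(z)=\|\operatorname{Re}z\|^{1/2}+\|\operatorname{Im}z\|,$$

and let $\mathcal G$ consist of the entire functions on $\mathbb C^d$ such that $|g|\le Ce^{c\omega}$ for some constants $C$ and $c$. This class contains polynomials, trigonometric polynomials, kernels with compactly supported Fourier transform, and all their products.

**Lemma 2.1.** *Suppose that a complex random vector $V$ satisfies $\mathbb Ee^{it\cdot V}=1$ for all $t\in\mathbb R^d$. Then $\mathbb Ee^{c\omega(V)}<\infty$ for every $c>0$, and $\mathbb Eg(x+V)=g(x)$ for every $g\in\mathcal G$ and $x\in\mathbb R^d$.*

The proof is in Appendix B. By the lemma, one cancelling noise gives (1) for all $g\in\mathcal G$ simultaneously, with finite conditional variance.

## 3. Complex error correction for non-normal errors

### 3.1 The characterization

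**Theorem 3.1.** *An error $U$ in $\mathbb R^d$ can be cancelled if and only if both of the following conditions hold.*

- **Condition Z:** *$\phi_U(t)\ne0$ for every $t\in\mathbb R^d$.*
- **Condition T:** *$\mathbb E\exp(c\|U\|^{1/2})<\infty$ for every $c>0$.*

No density, symmetry or independence of coordinates is assumed. Laplace, logistic, gamma, Gumbel and Poisson errors can all be cancelled. Student and lognormal errors violate Condition T, and uniform errors violate Condition Z.

The threshold is visible in the densities proportional to $\exp(-|u|^\gamma)$, for $0<\gamma\le2$. These are scale mixtures of normal densities, so Condition Z holds. They can be cancelled exactly when $\gamma>1/2$.

Sufficiency follows from a more general result. Let $\mathcal S$ be the class of infinitely differentiable functions $\psi:\mathbb R^d\to\mathbb C$ such that, for every compact $Q$ and every $\varepsilon>0$, there is a constant $C$ with

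$$|\partial_k^n\psi(t)|\le C\varepsilon^n(n!)^2\qquad(t\in Q,\ n\ge0,\ 1\le k\le d). \tag{3}$$

This is a Gevrey condition of order two. Every real analytic function satisfies it.

**Theorem 3.2.** *A function $\psi:\mathbb R^d\to\mathbb C$ has the form $\psi(t)=\mathbb Ee^{it\cdot A}$, for a complex random vector with $\mathbb Ee^{c\omega(A)}<\infty$ for all $c$, if and only if $\psi\in\mathcal S$ and $\psi(0)=1$.*

Unlike Bochner's theorem, this imposes no positivity and no limit on the growth of $\psi$. In particular, $\phi_U$ in Theorem 3.1 may decay arbitrarily fast.

Scores of log-linear models contain real exponentials, which lie outside $\mathcal G$. For them Condition Z is not needed.

**Corollary 3.3.** *Suppose that $\mathbb Ee^{\theta\cdot U}$ is finite on an open set $\Omega\subset\mathbb R^d$ containing zero, and let $Q\subset\Omega$ be compact. There is an independent complex noise $A$ for which (1) holds for $g(z)=P(z)e^{\theta\cdot z}$, for all polynomials $P$ and all $\theta\in Q$.*

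For example, Poisson regression with slopes in $Q$ has an exactly unbiased Monte Carlo corrected score under every such error. These three results are proved in Appendix C.

### 3.2 Noise confined to a strip

For the rest of the main text, $d=1$. A small imaginary part is desirable, because it reduces variance and allows $g$ to have singularities away from the real axis. Let $S$ be a symmetric random sign, independent of all other variables.

**Theorem 3.4.**

*(i) Let $a>0$. The error $U$ can be cancelled by a noise with $|\operatorname{Im}A|\le a$ if and only if Condition Z holds and*

$$\frac{1}{\phi_U(t)\cosh(at)} \tag{4}$$

*is the characteristic function of a real random variable $R$. In that case $A=R+iaS$ cancels $U$. It also satisfies (1) for every $g$ that is continuous on $\{|\operatorname{Im}z|\le a\}$, holomorphic inside, and $O(e^{c|\operatorname{Re}z|})$ for some $c<\pi/(2a)$.*

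*(ii) Let $a^*(U)$ be the infimum of these values of $a$, with $\inf\emptyset=\infty$. Then $a^*(U)<\infty$ if and only if $1/\phi_U$ extends holomorphically to some strip $|\operatorname{Im}t|<\delta$ on which it is bounded by $Ce^{C|t|}$.*

Measures on two horizontal lines, and the division by $\cosh(at)$, come from the two-branch representations of Salcedo (2016, 2018) and Seiler and Wosiek (2017). Theorem 3.4 shows that two lines lose nothing in our problem, and decides when they suffice. The proof is in Appendix D.

Let $H$ have the hyperbolic secant density $\frac12\operatorname{sech}(\pi x/2)$, whose characteristic function is $\operatorname{sech}t$. The condition in (i) says that $U+R$ is distributed as $aH$. Comparing variances gives $a^*(U)^2\ge\operatorname{Var}(U)$.

Consider a Laplace error, with $\phi_U(t)=(1+\lambda^2t^2)^{-1}$. If $p$ is the density of $aH$, then (4) is the Fourier transform of

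$$p(x)-\lambda^2p''(x)=p(x)\left[1-\left(\frac{\pi\lambda}{2a}\right)^2\left\{1-2\operatorname{sech}^2\left(\frac{\pi x}{2a}\right)\right\}\right].$$

This is nonnegative exactly when $a\ge\pi\lambda/2$, so $a^*(U)=\pi\lambda/2$. At that value $R$ has density proportional to $\operatorname{sech}^3(x/\lambda)$. Hence, with $T_3$ a Student variable on three degrees of freedom, the Laplace error is cancelled by

$$A=\lambda\left\{\operatorname{arsinh}(T_3/\sqrt3)+\frac{i\pi}{2}S\right\}. \tag{5}$$

The logistic regression score with slope $\beta$ is holomorphic for $|\operatorname{Im}z|<\pi/|\beta|$. Although it is not entire, (5) corrects it exactly whenever $|\beta|<2/\lambda$.

### 3.3 Noise that depends on the observation

One might try to avoid Conditions Z and T by drawing $A$ from a distribution $\nu_w$ when $W=w$. Call $U$ *adaptively cancellable* if some Markov kernel $\nu_w$ gives

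$$\mathbb E\{e^{it(W+A)}\mid X=x\}=e^{itx}\quad\text{for all real }t\text{ and }x.$$

This covers every randomized rule that turns $W$ into one complex pseudo-observation. Lemma 2.1 again yields (1) for all $g\in\mathcal G$.

**Theorem 3.5.**

*(i) If Condition T holds and every real zero of $\phi_U$ has finite order, then $U$ is adaptively cancellable. In particular, this is so whenever $\mathbb Ee^{\delta|U|}<\infty$ for some $\delta>0$.*

*(ii) Suppose that $U$ has a density satisfying $f_U(u-x)\le Ce^{C\sqrt x}f_U(u)$ for all $u\in\mathbb R$ and $x\ge1$. Then $U$ is not adaptively cancellable.*

Part (i) includes uniform errors and all other bounded errors. Part (ii) includes Student densities, lognormal densities, and densities proportional to $\exp(-|u|^\gamma)$ with $\gamma\le1/2$. The threshold found in that last family is therefore not caused by insisting on independent noise. The proof is in Appendix E.

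### 3.4 Comparisons with existing corrections

Lemma 3.1 of Woolsey and Huang (2025a) is stated for noise such that all moments of $V=U+A$ vanish. That requirement is strictly weaker than (2). Indeed, apply Theorem 3.2 to a compactly supported $\psi\in\mathcal S$ that equals one near zero. The resulting $V$ has $\mathbb EV^n=0$ for all $n\ge1$, yet $e^{itV}$ is integrable with mean zero for large $t$. Taking expectations term by term in a Taylor series thus needs an additional hypothesis. It is harmless for the usual normal noise and $g\in\mathcal G$.

Purely imaginary noise is too restrictive. If $iY$ cancelled a Laplace error, then $\mathbb Ee^{-tY}=1+\lambda^2t^2$. This would force both $\mathbb EY^2>0$ and $\mathbb EY^4=0$.

Finally, averaging a band-limited kernel over a cancelling noise gives the deconvoluting kernel of Stefanski and Carroll (1990). Deconvolution requires only Condition Z. Condition T is exactly the further requirement for carrying it out by simulation.

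## 4. Asymptotic analysis

### 4.1 Conditions and notations

Let $K(z)=(2\pi)^{-1}\int e^{-itz}\phi_K(t)\,dt$ and $K_h(z)=K(z/h)/h$.

- **Condition K:** $\phi_K$ is even, twice continuously differentiable, positive on $(-1,1)$ and zero elsewhere. Also $\phi_K(0)=1$, $\int u^2|K(u)|\,du<\infty$, and $\mu_2=\int u^2K(u)\,du>0$.

The choice $\phi_K(t)=(1-t^2)_+^3$ of Woolsey and Huang (2025a) satisfies this condition. We measure the variability of a simulated weight by

$$J_h(A)=\int\mathbb E|K_h(W+A-x)|^2\,dx=\frac1{2\pi}\int\phi_K^2(ht)\,\mathbb Ee^{2t\operatorname{Im}A}\,dt, \tag{6}$$

where the second equality is Plancherel's identity.

Call an independent noise *$h$-admissible* if (2) holds for $|t|<1/h$. When $J_h(A)<\infty$, this is equivalent to unbiasedness of the kernel weight; see Appendix F. Let $J_h^*$ be the infimum of $J_h(A)$ over all $h$-admissible noises.

An admissible weight averaged over $B$ draws has integrated second moment

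$$\left(1-\frac1B\right)D_h+\frac{J_h(A)}B,\qquad D_h=\frac1{2\pi}\int\frac{\phi_K^2(ht)}{|\phi_U(t)|^2}\,dt.$$

Here $D_h$ is the corresponding quantity for the deconvoluting kernel. So $J_h(A)/D_h$ is the order of the number of draws needed to match deconvolution.

### 4.2 Asymptotic results

**Theorem 4.1.** *Assume Condition K, and let $h\to0$.*

*(i) For every error distribution, $h\log J_h^*\to2a^*(U)\in[0,\infty]$.*

*(ii) If $U\sim N(0,\sigma_u^2)$, then*

$$h^2\log J_h^*\to\sigma_u^2,\qquad h^2\log D_h\to\sigma_u^2,\qquad h^2\log J_h(i\sigma_uZ)\to2\sigma_u^2.$$

For a Laplace error, $D_h$ is polynomial in $1/h$. Matching deconvolution therefore takes $\exp[\{\pi\lambda+o(1)\}/h]$ draws. The noise (5) attains this exponent, and no choice of noise improves it.

For a normal error, the usual noise requires $\exp[\{\sigma_u^2+o(1)\}/h^2]$ draws. A noise chosen for the bandwidth requires only $\exp\{o(h^{-2})\}$.

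We now return to circular regression, with independent and identically distributed observations $(\Theta_j,W_j)$, $j=1,\dots,n$. Put $m_1(x)=\mathbb E(\sin\Theta\mid X=x)$ and $m_2(x)=\mathbb E(\cos\Theta\mid X=x)$. The target is $m(x)=\operatorname{atan2}[m_1(x),m_2(x)]$.

Generate independent copies $A_{j,b}$ of an $h$-admissible noise. For $\ell=0,1,2$, let $K_\ell(z)=z^\ell K(z)$ and

$$k_{\ell,j}=\frac1{Bh}\sum_{b=1}^B\operatorname{Re}K_\ell\left(\frac{W_j+A_{j,b}-x}h\right),\qquad \bar k_\ell=\frac1n\sum_{j=1}^nk_{\ell,j}.$$

With local linear weights $\mathcal L_j=k_{0,j}\bar k_2-k_{1,j}\bar k_1$, define

$$\hat m(x)=\operatorname{atan2}\Big[\sum_j\mathcal L_j\sin\Theta_j,\ \sum_j\mathcal L_j\cos\Theta_j\Big].$$

This is a variant of the complex error estimator of Woolsey and Huang (2025a). We average over draws before forming the weight, because their normalized weight is a ratio and need not be entire.

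**Theorem 4.2.** *Assume Condition K. Suppose that $f_X$, $m_1f_X$ and $m_2f_X$ are bounded and have two bounded derivatives, where $f_X$ is the density of $X$. Suppose also that $f_X(x)\{m_1^2(x)+m_2^2(x)\}>0$. If*

$$r_n=h^2+\left\{\frac1n\int_{-1/h}^{1/h}|\phi_U(t)|^{-2}dt\right\}^{1/2}+\left\{\frac{\mathbb Ee^{2|\operatorname{Im}A|/h}}{nBh}\right\}^{1/2}\to0,$$

*then the angular distance between $\hat m(x)$ and $m(x)$ is $O_p(r_n)$.*

The first two terms are the usual bound for deconvolution. Under Conditions Z and T, a sufficiently large $B$ makes the third negligible. Even $B=1$ gives consistency if $h\to0$ slowly enough. Both theorems are proved in Appendix F.

## 5. Discussion

Exact complex error correction does not depend on normality. It is possible precisely under Conditions Z and T, and for many familiar errors the noise can be placed on two horizontal lines. A parametric score in the classes above is unbiased with a single draw per observation. For kernel smoothing with an ordinary smooth error, Theorem 4.1 shows that direct deconvolution is exponentially cheaper than averaging independent draws.

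The error distribution is assumed known throughout. The general construction in Appendix C is not designed for efficiency, and we have not studied finite-sample performance. Theorem 3.5 is not a complete characterization of adaptive cancellation, since it leaves open irregular heavy tails and zeros of infinite order.

## Appendix A: Notations and preliminary lemmas

### A.1 Notations

For a complex Borel measure $\rho$ on $\mathbb C^d$, write

$$\hat\rho(t)=\int e^{it\cdot z}\rho(dz),\qquad\|\rho\|_c=\int e^{c\omega}\,d|\rho|.$$

Since $\omega$ is subadditive, $\|\rho*\mu\|_c\le\|\rho\|_c\|\mu\|_c$. The inverse Fourier transform of $f$ is $(2\pi)^{-d}\int e^{-it\cdot x}f(t)\,dt$. Constants $C$ may change from line to line. For $r\ge0$ and $c>0$, we use

$$\frac{c^{2n}r^n}{(2n)!}\le e^{c\sqrt r}\le2\sum_{l\ge0}\frac{c^{2l}r^l}{(2l)!},\qquad(n!)^2\le(2n)!\le4^n(n!)^2. \tag{A.1}$$

The map $\Phi(\zeta)=(4/\pi)\operatorname{artanh}\zeta$ sends the unit disc conformally onto $\{|\operatorname{Im}z|<1\}$. Its boundary values are

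$$\Phi(e^{i\vartheta})=\frac2\pi\log|\cot(\vartheta/2)|+i\operatorname{sign}(\sin\vartheta).$$

For uniform $\vartheta$, the variable $\cot(\vartheta/2)$ is standard Cauchy. Hence $\Phi(e^{i\vartheta})$ is distributed as $H+iS$. Let $\vartheta_1,\dots,\vartheta_d$ be independent uniform angles, and put $\Xi=(\Phi(e^{i\vartheta_k}))_{k\le d}$.

### A.2 The class $\mathcal S$

The following properties of Gevrey classes are standard. We include proofs for the definition used here.

**Lemma A.1.**

*(i) $\mathcal S$ is closed under sums and products.*

*(ii) If $\chi,\psi\in\mathcal S$ and $\psi$ has no zero on the support of $\chi$, then $\chi/\psi\in\mathcal S$.*

*(iii) If $d=1$, $\psi\in\mathcal S$ and $\psi(\tau)=0$, then $\psi(t)/(t-\tau)\in\mathcal S$.*

*(iv) There is a nonnegative $\chi\in\mathcal S$, supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\chi(t-j)=1$. For a compact set $Q$ in an open set $\Omega$, some member of $\mathcal S$ has compact support in $\Omega$ and equals one near $Q$.*

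*Proof.* (i) Use Leibniz's rule and

$$\sum_{l=0}^n\binom nl(l!)^2\{(n-l)!\}^2=(n!)^2\sum_{l=0}^n\binom nl^{-1}\le2^n(n!)^2. \tag{A.2}$$

(ii) Fix $k$, $\varepsilon$, and a compact subset $Q$ of the support of $\chi$. Put $b_n=\sup_Q|\partial_k^n(1/\psi)|/\{\varepsilon^n(n!)^2\}$. Differentiating $\psi\cdot(1/\psi)=1$ gives, for $n\ge1$,

$$b_n\le C\sum_{l=1}^n\binom nl^{-1}b_{n-l}\le C\Big(b_0+\frac4n\max_{l<n}b_l\Big).$$

The coefficient of the maximum is eventually below $1/2$, so $(b_n)$ is bounded. Now apply (A.2).

(iii) The quotient equals $\int_0^1\psi'\{\tau+s(t-\tau)\}\,ds$, and $\{(n+1)!\}^2\le4^n(n!)^2$.

(iv) For a positive decreasing sequence $(a_l)_{l\ge0}$ with sum one, there is a smooth probability density $f$ supported in $[0,1]$ with $|f^{(n)}|\le2^n/(a_0\cdots a_n)$ (Hörmander, 1990, Theorem 1.3.5). Taking $a_l\propto(l+1)^{-3/2}$ gives $f\in\mathcal S$. Let $\chi$ be the $d$-fold tensor power of $f*\mathbf 1_{[-1,0]}$. Finite sums of rescaled translates of $\chi$ give the last assertion. ∎

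**Lemma A.2.** *Let $\psi\in\mathcal S$ have compact support $Q$. Let $F$ be holomorphic near*

$$Q_\delta=\{t+s:t\in Q,\ s\in\mathbb C^d,\ \max_k|s_k|\le\delta\},$$

*where $\delta>0$, and let $q$ be the inverse Fourier transform of $\psi F$. For every $c>0$,*

$$|q(x)|\le Ce^{-c\|x\|^{1/2}}\sup_{Q_\delta}|F|,$$

*where $C$ depends only on $\psi$, $\delta$ and $c$.*

*Proof.* Normalize so that the supremum is one. By Cauchy's estimate, $|\partial_k^lF|\le l!\,\delta^{-l}\le C\varepsilon^l(l!)^2$ on $Q$. Then (A.2) and integration by parts in the largest coordinate of $x$ give

$$\|x\|^n|q(x)|\le C(2\varepsilon)^n(2n)!.$$

Choose $\varepsilon<1/(2c^2)$ and sum using (A.1). ∎

### A.3 Replacing a complex measure by a probability measure

The next lemma supplies positivity. As in Salcedo (2007), a piece of total mass zero is absorbed into a positive background measure. Here the background is the harmonic measure of a strip, whose width depends on the location of the piece.

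**Lemma A.3.** *Let $\rho$ be a complex measure with $\rho(\mathbb C^d)=1$. Let $a(\cdot)$ be a Borel function with $a(z)>\|\operatorname{Im}z\|$ for $|\rho|$-almost all $z$. Define*

$$\zeta_k=\tanh\frac{\pi z_k}{4a(z)},\qquad\kappa(z)=2\Big\{\prod_{k=1}^d(1-|\zeta_k|)^{-1}-1\Big\}.$$

*Suppose that $p=\int\kappa\,d|\rho|\le1$ and $\int(1+\kappa)e^{ca}\,d|\rho|<\infty$ for all $c$. Then there is a probability measure $\nu$ with $\hat\nu=\hat\rho$ such that, for all Borel $F\ge0$,*

$$\int F\,d\nu\le F(0)+2\int\kappa(z)\,\mathbb EF\{a(z)\Xi\}\,|\rho|(dz). \tag{A.3}$$

*Moreover, if $\|\operatorname{Im}z\|\le ra(z)$ with $r<1$, then*

$$\kappa(z)\le2\left[\exp\left\{\frac{\pi\sum_k|z_k|}{2a(z)\cos(\pi r/2)}\right\}-1\right]. \tag{A.4}$$

*Proof.* Write $\rho=u|\rho|$ with $|u|=1$, and put

$$\Gamma_z=\prod_{k=1}^d(1-\zeta_ke^{-i\vartheta_k})^{-1}-1=\sum_{l\in\mathbb N_0^d\setminus\{0\}}\zeta^le^{-il\cdot\vartheta}.$$

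Define $\nu$ by

$$\int F\,d\nu=(1-p)F(0)+\int\mathbb E\Big(F\{a(z)\Xi\}\big[\kappa(z)+2\operatorname{Re}\{u(z)\Gamma_z\}\big]\Big)|\rho|(dz). \tag{A.5}$$

Because $2|\Gamma_z|\le\kappa(z)$, the square bracket lies in $[0,2\kappa(z)]$. So $\nu$ is positive and (A.3) holds.

Fix $t$ and $z$, and let $G(v)=\exp\{ia(z)\sum_kt_k\Phi(v_k)\}$. This is a product of bounded holomorphic functions on the unit disc, with $G(0)=1$ and $G(\zeta)=e^{it\cdot z}$. Its boundary function is $G^*=\exp\{ia(z)t\cdot\Xi\}$. The Fourier coefficients of $G^*$ are the Taylor coefficients of $G$ on $\mathbb N_0^d$, and vanish elsewhere. Therefore

$$\mathbb EG^*=1,\qquad\mathbb E(G^*\Gamma_z)=e^{it\cdot z}-1,\qquad\mathbb E(G^*\overline{\Gamma_z})=0.$$

The integrability assumption permits substitution in (A.5), which gives

$$\hat\nu(t)=1-p+p+\int(e^{it\cdot z}-1)\rho(dz)=\hat\rho(t).$$

In particular, $\nu$ has mass one.

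For (A.4), use $|\cosh w|^2-|\sinh w|^2=\cos(2\operatorname{Im}w)$. If $|\operatorname{Im}w|<\pi/4$ and $0<s<1$, then

$$\frac d{ds}\operatorname{artanh}|\tanh(sw)|\le\frac{|w||\operatorname{sech}(sw)|^2}{1-|\tanh(sw)|^2}\le\frac{|w|}{\cos(2\operatorname{Im}w)}.$$

Integrate with $w=\pi z_k/\{4a(z)\}$, and use $(1-|\zeta_k|)^{-1}\le\exp(2\operatorname{artanh}|\zeta_k|)$. ∎

**Lemma A.4.** *Suppose that $\rho(\mathbb C^d)=1$, $\|\rho\|_1\le M$, and $\|\rho\|_c<\infty$ for all $c$. There is a probability measure $\nu$ with $\hat\nu=\hat\rho$ such that, for every $c$,*

$$\|\nu\|_c\le C\|\rho\|_{c'},$$

*where $C$ and $c'$ depend only on $c$, $d$ and $M$.*

*Proof.* Necessarily $M\ge1$. Take $a(z)=6dM\{1+\omega(z)\}$. Since $|z_k|\le\omega(z)\{1+\omega(z)\}$ and $\pi/\sqrt2<3$, (A.4) with $r=1/2$ gives

$$\kappa\le2\{e^{\omega/(2M)}-1\}\le e^\omega/M.$$

The second inequality follows from convexity. Thus $p\le1$, and Lemma A.3 applies. Next,

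$$c\,\omega(a\Xi)\le\|\operatorname{Re}\Xi\|+(c+c^2/4)a,$$

and $\mathbb Ee^{\|\operatorname{Re}\Xi\|}\le(\mathbb Ee^{|H|})^d<\infty$. Now (A.3) gives the bound, with $c'=1+6dM(c+c^2/4)$. ∎

## Appendix B: Proof of Lemma 2.1

**A moment inequality.** First let $d=1$ and $\eta=\operatorname{Im}V$. Assume only that $\mathbb Ee^{itV}=1$ for $|t|<t_0$. We show that

$$\mathbb E|V|^{2n}\le3(2n)^{2n}\,\mathbb E\eta^{2n},\qquad n\ge1. \tag{B.1}$$

The argument adapts the even-power method of Riesz (1928) for conjugate functions. Every complex number $s$ satisfies

$$|s|^{2n}\le2\operatorname{Re}s^{2n}+3(2n|\operatorname{Im}s|)^{2n}. \tag{B.2}$$

Indeed, suppose that $|\operatorname{Im}s|\le|s|/(2n)$. Since $1/(2n)\le\sin\{\pi/(6n)\}$, the argument of $s^{2n}$ is within $\pi/3$ of zero, so $2\operatorname{Re}s^{2n}\ge|s|^{2n}$. Otherwise, the right side of (B.2) is at least $-2|s|^{2n}+3|s|^{2n}$.

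Apply (B.2) to $s=\sin(\delta V)/\delta$, where $0<2n\delta<t_0$. Then $s^{2n}$ is a linear combination of the variables $e^{ik\delta V}$, $|k|\le2n$, with coefficients summing to zero. Hence $\mathbb Es^{2n}=0$.

Also $|\operatorname{Im}s|\le\sinh(\delta|\eta|)/\delta$. This bound has an integrable $2n$-th power and decreases to $|\eta|$ as $\delta\downarrow0$. Fatou's lemma on the left and dominated convergence on the right prove (B.1).

**The tail bound.** Now assume the identity for all $t$, so that $\mathbb Ee^{\lambda|\eta|}<\infty$ for every $\lambda>0$. Then $\mathbb E\eta^{2n}\le C_\lambda(2n)!\,\lambda^{-2n}$. By (B.1) and the Cauchy–Schwarz inequality,

$$\mathbb E|V|^n\le C_\lambda(2n)^{2n}\lambda^{-n}\le C_\lambda(e^2/\lambda)^n(2n)!.$$

Taking $\lambda>e^2c^2$ in (A.1) gives $\mathbb Ee^{c|V|^{1/2}}<\infty$. In dimension $d$, apply this to each coordinate. Another use of the Cauchy–Schwarz inequality yields $\mathbb Ee^{c\omega(V)}<\infty$ for all $c$.

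**Extension to $\mathcal G$.** The class $\mathcal G$ is translation invariant, so take $x=0$. Let $k$ be the entire extension of the inverse Fourier transform of $\chi$ in Lemma A.1(iv), normalized so that $k(0)=1$. Lemma A.2 with $F(t)=e^{t\cdot y}$ gives, for every $\lambda>0$,

$$|k(x+iy)|\le C_\lambda\exp(-\lambda\|x\|^{1/2}+2d\|y\|).$$

For $g\in\mathcal G$ and $0<\delta\le1$, put $g_\delta(z)=g(z)k(\delta z)$. Taking $\lambda$ large shows that

$$|g_\delta(x+iy)|\le C_\delta\exp(-\|x\|^{1/2}+C\|y\|).$$

The Paley–Wiener theorem (Hörmander, 1990, Theorem 7.3.1) applies to entire functions bounded by $C_l(1+|z|)^{-l}e^{C\|\operatorname{Im}z\|}$ for every $l$. It represents $g_\delta(z)$ as $\int f(t)e^{it\cdot z}dt$, with $f$ smooth and compactly supported. By Fubini's theorem,

$$\mathbb Eg_\delta(V)=\int f(t)\,dt=g_\delta(0)=g(0).$$

Finally, $|g_\delta|\le Ce^{C\omega}$ uniformly in $\delta$. Dominated convergence as $\delta\to0$ completes the proof. ∎

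## Appendix C: Proofs of the results in Section 3.1

### C.1 Proof of Theorem 3.2

Suppose that $\mathbb Ee^{c\omega(A)}<\infty$ for all $c$. Since $|z_k|\le\{1+\omega(z)\}^2$, we may differentiate $\psi(t)=\mathbb Ee^{it\cdot A}$ under the expectation. By (A.1),

$$|\partial_k^n\psi(t)|\le(4/c^2)^n(n!)^2e^c\,\mathbb Ee^{(c+d\|t\|)\omega(A)}.$$

As $c$ is arbitrary, $\psi\in\mathcal S$.

Conversely, let $\psi\in\mathcal S$ with $\psi(0)=1$. We split $\psi$ into frequency blocks, and make each high-frequency block small by moving its measure off the real space. Salcedo (2007, Section VI) uses such shifts for single Fourier modes on a torus.

Put $\psi_j=\chi(\cdot-j)\psi$ for $j\in\mathbb Z^d$. Choose $k$ with $|j_k|=\|j\|$. For $s\ge0$, put $y=-s\operatorname{sign}(j_k)e_k$, where $e_k$ is the $k$-th unit vector. Let $\rho_{j,s}$ be the measure on $\mathbb R^d+iy$ whose density in the real coordinate is the inverse Fourier transform of $\psi_j(t)e^{t\cdot y}$. Fourier inversion gives $\hat\rho_{j,s}=\psi_j$ for every $s$.

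On the complex unit neighbourhood of $j+[-1,1]^d$, we have $|e^{t\cdot y}|\le e^{-s(\|j\|-2)}$. Lemma A.2 therefore gives

$$\|\rho_{j,s}\|_c\le C_{j,c}\exp\{-s(\|j\|-2-c)\}, \tag{C.1}$$

with $C_{j,c}$ independent of $s$.

For $\|j\|\le4$, take $s_j=0$. For $\|j\|\ge5$ and $c=\|j\|/2$, the right side of (C.1) tends to zero as $s\to\infty$. We can thus choose $s_j$ so that

$$\|\rho_{j,s_j}\|_{\|j\|/2}\le2^{-\|j\|}.$$

The series $\rho=\sum_j\rho_{j,s_j}$ converges absolutely in every norm $\|\cdot\|_c$. Its transform is $\sum_j\psi_j=\psi$, and its total mass is $\psi(0)=1$. Lemma A.4 supplies the distribution of $A$. ∎

### C.2 Proof of Theorem 3.1

Assume Conditions Z and T. Theorem 3.2, applied to the real vector $U$, shows that $\phi_U\in\mathcal S$. By Lemma A.1(ii), $1/\phi_U\in\mathcal S$. Theorem 3.2 then provides $A$ with $\mathbb Ee^{it\cdot A}=1/\phi_U(t)$. Taking $A$ independent of $U$ gives (2).

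Conversely, (2) reads $\phi_U(t)\,\mathbb Ee^{it\cdot A}=1$, which implies Condition Z. Choose $r$ with $P(\|\operatorname{Re}A\|\le r)>0$. By independence and Lemma 2.1,

$$P(\|\operatorname{Re}A\|\le r)\,\mathbb Ee^{c\|U\|^{1/2}}\le e^{c\sqrt r}\,\mathbb Ee^{c\omega(U+A)}<\infty.$$

This is Condition T. ∎

### C.3 Proof of Corollary 3.3

The function $M(\theta)=\mathbb Ee^{\theta\cdot U}$ is positive and real analytic on $\Omega$. Hence $1/M$ satisfies (3) on compact subsets of $\Omega$. Choose $\chi_0\in\mathcal S$ with compact support in $\Omega$ and equal to one near $Q\cup\{0\}$. By (A.2), $\chi_0/M\in\mathcal S$.

Let $A'$ represent this function as in Theorem 3.2, independently of $U$, and put $A=iA'$. For $\theta$ near $Q$,

$$\mathbb Ee^{\theta\cdot(x+U+A)}=e^{\theta\cdot x}M(\theta)\,\mathbb Ee^{i\theta\cdot A'}=e^{\theta\cdot x}.$$

The integrability of $U$ and $A'$ allows differentiation in $\theta$ to any order, which produces every polynomial factor. ∎

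## Appendix D: Proof of Theorem 3.4

**Part (i).** Suppose that $A=\xi+i\eta$ cancels $U$, with $|\eta|\le a$. Then $\psi=1/\phi_U$ satisfies $\psi(t)=\mathbb Ee^{it\xi-t\eta}$. Because $U$ is real, we also have $\psi(t)=\overline{\psi(-t)}=\mathbb Ee^{it\xi+t\eta}$. Averaging the two expressions gives

$$\frac{\psi(t)}{\cosh(at)}=\mathbb E\left\{e^{it\xi}\frac{\cosh(t\eta)}{\cosh(at)}\right\}. \tag{D.1}$$

For $|y|<a$, the ratio $\cosh(ty)/\cosh(at)$ is the characteristic function of the density

$$x\mapsto\frac1a\,\frac{\cos\{\pi y/(2a)\}\cosh\{\pi x/(2a)\}}{\cosh(\pi x/a)+\cos(\pi y/a)}$$

(Gradshteyn and Ryzhik, 2007, Section 3.981). For $|y|=a$, the ratio equals one. Thus (D.1) is a mixture of characteristic functions, and is itself a characteristic function.

Conversely, suppose that $R$ has characteristic function (4). Then $U+R+iaS$ is distributed as $a\Xi$. If $g$ is bounded, the mean value property of $g\{x+a\Phi(\cdot)\}$ on the unit disc gives $\mathbb Eg(x+a\Xi)=g(x)$. This includes $g(z)=e^{itz}$.

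For the other functions in the statement, apply the bounded case to $g(z)e^{-\delta z^2}$ and let $\delta\downarrow0$. Dominated convergence is justified because $\mathbb Ee^{ca|H|}<\infty$ when $ca<\pi/2$.

**Part (ii).** If $U+R$ is distributed as $aH$, independence implies that $\mathbb Ee^{\lambda R}<\infty$ for $|\lambda|<\pi/(2a)$. The characteristic function $\phi_R$ is then bounded and holomorphic on $|\operatorname{Im}t|<\pi/(4a)$. The identity $1/\phi_U(t)=\phi_R(t)\cosh(at)$ gives the required extension.

Conversely, suppose that $\psi=1/\phi_U$ has such an extension. For $a>\pi/\delta$, define

$$q_a(x)=\frac1{2\pi}\int e^{-isx}\{\psi(s/a)-1\}\operatorname{sech}s\,ds.$$

This function is real, because $\psi(-s)=\overline{\psi(s)}$ for real $s$. For $x\ge0$ and large $a$, move the contour to $\operatorname{Im}s=-\pi$. The only pole crossed is $-i\pi/2$, where $\operatorname{sech}$ has a residue of modulus one. Hence

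$$|q_a(x)|\le\left|\psi\left(-\frac{i\pi}{2a}\right)-1\right|e^{-\pi x/2}+\frac{e^{-\pi x}}{2\pi}\int\left|\psi\left(\frac{s-i\pi}a\right)-1\right|\operatorname{sech}s\,ds.$$

Both coefficients tend to zero as $a\to\infty$, the second by dominated convergence. For $x<0$, move the contour upward instead. So, for large $a$ and all $x$,

$$|q_a(x)|\le\tfrac12e^{-\pi|x|/2}\le\tfrac12\operatorname{sech}(\pi x/2).$$

It follows that $\frac12\operatorname{sech}(\pi x/2)+q_a(x)$ is a probability density with characteristic function $\psi(s/a)\operatorname{sech}s$. Rescaling by $a$ gives (4). ∎

## Appendix E: Proof of Theorem 3.5

**Part (i).** After a change of units, assume that $\phi_U$ has no zero in $[-5,5]$. Condition T gives $\phi_U\in\mathcal S$. Zeros of finite order are isolated, so each interval $[j-1,j+1]$, $j\in\mathbb Z$, contains finitely many.

List these zeros with multiplicity as $\tau_1,\dots,\tau_l$, where $l$ depends on $j$, and let $P_j(t)=\prod_{k\le l}(t-\tau_k)$. By Lemma A.1,

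$$\psi_j(t)=\chi(t-j)P_j(t)/\phi_U(t)$$

extends to a member of $\mathcal S$ supported in $[j-1,j+1]$. Construct $\rho_{j,s}$ from this $\psi_j$ as in Appendix C.1, so that (C.1) holds.

Let $\Pi_{j,w}$ be the Hermite polynomial interpolating $t\mapsto e^{itw}$ at $\tau_1,\dots,\tau_l$. As a function of $w$, $\Pi_{j,w}(t)$ is a linear combination of the derivatives $\partial_s^ke^{isw}|_{s=\tau}$, where $k$ is less than the order of the zero $\tau$. At $w=x+U$, such a derivative has expectation $\partial_s^k\{e^{isx}\phi_U(s)\}|_{s=\tau}=0$. Therefore

$$\mathbb E\,\Pi_{j,x+U}(t)=0. \tag{E.1}$$

The Hermite–Genocchi formula for the interpolation remainder states that

$$e^{itw}-\Pi_{j,w}(t)=P_j(t)(iw)^l\int\exp\Big\{iw\Big(v_0t+\sum_{k=1}^lv_k\tau_k\Big)\Big\}\,dv.$$

The integral is over the simplex $v_k\ge0$, $\sum_{k=0}^lv_k=1$, of volume $1/l!$. The right side has the form $P_j(t)e^{itw}\hat\mu_{j,w}(t)$, where $\mu_{j,w}$ is a measure on the real segment between $-w$ and $0$ with total variation at most $|w|^l/l!$. Hence

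$$\|\mu_{j,w}\|_c\le C_j\exp\{(c+1)|w|^{1/2}\}.$$

When $l=0$, we take $\Pi_{j,w}=0$ and $\mu_{j,w}=\delta_0$. This is the case for $|j|\le4$.

For $|j|\le4$, put $s_j(w)=0$. For $|j|\ge5$, put $s_j(w)=s_j+7|w|^{1/2}$. In the latter case $|j|/2+1\le7(|j|/2-2)$. By (C.1), we can therefore choose $s_j$, independently of $w$, so that

$$\|\rho_{j,s_j(w)}*\mu_{j,w}\|_{|j|/2}\le2^{-|j|}.$$

Define $\rho_w=\sum_j\rho_{j,s_j(w)}*\mu_{j,w}$. For a fixed $c$, the last display controls all terms with $|j|\ge\max(5,2c)$, and (C.1) controls the finitely many others. This gives

$$\sup_w\|\rho_w\|_1<\infty,\qquad\|\rho_w\|_c\le C_c\exp(C_c|w|^{1/2}).$$

Whenever $\phi_U(t)\ne0$,

$$e^{itw}\hat\rho_w(t)=\sum_j\chi(t-j)\frac{e^{itw}-\Pi_{j,w}(t)}{\phi_U(t)}. \tag{E.2}$$

At $t=0$ only $j=0$ contributes, so $\rho_w$ has mass one.

Apply Lemma A.4 with a common value of $M$. We obtain probability measures $\nu_w$ with $\hat\nu_w=\hat\rho_w$ and $\|\nu_w\|_c\le C_c\exp(C_c|w|^{1/2})$. They form a Markov kernel. Indeed, $\rho_w$ and hence $|\rho_w|$ depend measurably on $w$, and (A.5) integrates fixed Borel functions against these two measures.

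Condition T now gives $\mathbb E\{e^{c\omega(W+A)}\mid X=x\}<\infty$ for all $c$. By (E.1) and (E.2),

$$\mathbb E\{e^{it(W+A)}\mid X=x\}=e^{itx}$$

whenever $\phi_U(t)\ne0$. Continuity extends this identity to all $t$.

If $U$ has an exponential moment, then Condition T holds and $\phi_U$ is real analytic. Its zeros then have finite order, which proves the last assertion of (i).

**Part (ii).** Suppose that a kernel exists, and write $\mathbb E_x$ for expectation given $X=x$. The function $g(z)=\cosh(c\sqrt z)$ belongs to $\mathcal G$. Lemma 2.1 gives $\mathbb E_xg(W+A)=g(x)$ and $\mathbb E_0|g(W+A)|<\infty$. The kernel does not depend on $x$, so the density bound implies

$$\cosh(c\sqrt x)\le\mathbb E_x|g(W+A)|\le Ce^{C\sqrt x}\,\mathbb E_0|g(W+A)|\qquad(x\ge1).$$

Taking $c>C$ and letting $x\to\infty$ gives a contradiction. ∎

## Appendix F: Proofs of the results in Section 4

### F.1 Admissibility and unbiasedness

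Write $\eta=\operatorname{Im}A$, and suppose that $J_h(A)<\infty$. By (6) and convexity, $\mathbb Ee^{2t\eta}<\infty$ for $|t|<1/h$. The Cauchy–Schwarz inequality justifies Fubini's theorem in

$$\mathbb EK_h(x+U+A)=\frac1{2\pi}\int e^{-itx}\phi_K(ht)\,\mathbb Ee^{-it(U+A)}\,dt.$$

By Fourier uniqueness and continuity, this equals $K_h(x)$ for all $x$ if and only if $A$ is $h$-admissible.

### F.2 Proof of Theorem 4.1

Because $\phi_K$ is even, we may replace $e^{2t\eta}$ in (6) by $\cosh(2t\eta)$. Fix $r\in(0,1)$. Restricting the integral to $r\le|ht|\le1$ gives the lower bound in

$$\mathbb Ee^{2r|\eta|/h}\le J_h(A)\le Ch^{-1}\,\mathbb Ee^{2|\eta|/h}, \tag{F.1}$$

which holds for all $A$ once $h$ is small enough.

**Part (i).** The upper bound in (F.1) and Theorem 3.4 give $\limsup h\log J_h^*\le2a^*(U)$. The lower bound shows that $\liminf h\log J_h^*\ge0$.

Suppose that $\liminf h\log J_h^*<2a$ for some finite $a$. There are then $h_n\to0$ and $h_n$-admissible noises $A_n$ with $J_{h_n}(A_n)\le e^{2a/h_n}$. By (F.1) and Jensen's inequality, for each $c>0$ and all large $n$,

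$$\mathbb Ee^{c|\operatorname{Im}A_n|}\le e^{ca/r}. \tag{F.2}$$

By (B.1), the second moments of $U+A_n$ are bounded. Hence $(A_n)$ is tight, and a subsequence converges in law to some $A$.

The bound (F.2) passes to the limit for every $c$, so $|\operatorname{Im}A|\le a/r$ almost surely. It also makes $e^{itA_n}$ uniformly integrable for each $t$. Thus $\phi_U(t)\,\mathbb Ee^{itA}=1$ for all $t$, and $a^*(U)\le a/r$. Letting $r\uparrow1$ proves (i).

**Part (ii).** For a normal error, $|\phi_U(t)|^{-2}=e^{\sigma_u^2t^2}$ and $\mathbb Ee^{2t\sigma_uZ}=e^{2\sigma_u^2t^2}$. The limits for $D_h$ and $J_h(i\sigma_uZ)$ follow because $\phi_K$ is positive on $(-1,1)$. For any admissible noise and $|t|<1/h$,

$$\mathbb Ee^{2t\eta}\ge|\mathbb Ee^{-itA}|^2=|\phi_U(t)|^{-2},$$

so $J_h^*\ge D_h$. It remains to construct a matching noise.

Measure all variables in units of $h$, and put $\sigma=\sigma_u/h\to\infty$. Fix $\delta\in(0,1)$, and define

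$$y_0=(1+3\delta)\sigma^2/2,\qquad F(t)=\mathbb E\{e^{t(\sigma Z-y_0)}\mathbf 1(\sigma Z>y_0)\}.$$

The function $F$ is entire. For $\operatorname{Re}t\le1+2\delta$,

$$|F(t)|\le\mathbb Ee^{(1+2\delta)(\sigma Z-y_0)}\le e^{-\delta\sigma^2/2}.$$

Choose $\chi_\delta\in\mathcal S$ equal to one on $[-1,1]$ and supported in $[-1-\delta,1+\delta]$. Let $q$ be the inverse Fourier transform of $\chi_\delta F$. Lemma A.2 gives, for every $c$,

$$\int e^{c|x|^{1/2}}|q(x)|\,dx\to0\quad\text{as }\sigma\to\infty. \tag{F.3}$$

Let $\rho_+$ have density $q$ on the line $\mathbb R-iy_0$, and let $\rho_-$ be its image under $z\mapsto-z$. Let $\rho_0$ be the law of $i\sigma Z$ restricted to $|\sigma Z|\le y_0$. For $|t|\le1$, their transforms are the contributions to $\mathbb Ee^{t\sigma Z}$ from $\sigma Z>y_0$, $\sigma Z<-y_0$ and $|\sigma Z|\le y_0$, respectively. So $\rho=\rho_++\rho_-+\rho_0$ satisfies $\hat\rho(t)=e^{\sigma^2t^2/2}$ on $[-1,1]$.

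In Lemma A.3, take $a(z)=(1+\delta)y_0+|\operatorname{Re}z|^{1/2}$. On the support of $\rho$, (A.4) gives

$$\kappa(z)\le2\{e^{C_\delta|z|/a(z)}-1\},\qquad|z|/a(z)\le1+|\operatorname{Re}z|^{1/2}.$$

Since $\sigma Z/y_0\to0$, bounded convergence gives $\int\kappa\,d\rho_0\to0$. By (F.3), $\int\kappa\,d|\rho_\pm|\to0$ as well, and the integrability condition of the lemma holds.

For large $\sigma$, the lemma therefore supplies a noise $A$ with $\mathbb Ee^{itA}=e^{\sigma^2t^2/2}$ on $[-1,1]$. By (A.3) and (F.3),

$$\mathbb Ee^{2|\operatorname{Im}A|}\le1+2\int\kappa e^{2a}\,d|\rho|\le Ce^{(1+\delta)(1+3\delta)\sigma^2}.$$

Returning to the original units and using (F.1), we obtain

$$\limsup h^2\log J_h^*\le(1+\delta)(1+3\delta)\sigma_u^2.$$

Let $\delta\downarrow0$. ∎

### F.3 Proof of Theorem 4.2

For $\ell=0,1,2$, integration by parts gives

$$h^{-1}K_\ell(z/h)=\frac{i^{-\ell}}{2\pi}\int e^{-itz}\phi_K^{(\ell)}(ht)\,dt.$$

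Admissibility and Fubini's theorem imply that $\mathbb E(k_{\ell,j}\mid\Theta_j,X_j)=h^{-1}K_\ell\{(X_j-x)/h\}$.

Let $Y$ be one of $1$, $\sin\Theta$ and $\cos\Theta$. Put $\tau(\cdot)=\mathbb E(Y\mid X=\cdot)f_X(\cdot)$ and $T_\ell=n^{-1}\sum_jY_jk_{\ell,j}$. Then $\mathbb ET_\ell=\int K_\ell(u)\tau(x+hu)\,du$. Taylor expansion and dominated convergence give

$$\mathbb ET_0=\tau(x)+O(h^2),\qquad\mathbb ET_1=O(h),\qquad\mathbb ET_2=\mu_2\tau(x)+o(1).$$

The density of $W$ is bounded by $\sup f_X$. Conditioning on $W_j$ and applying Plancherel's identity, we obtain

$$\operatorname{Var}(T_\ell)\le\frac{\mathbb Ek_{\ell,1}^2}n\le\frac Cn\int_{-1/h}^{1/h}\left\{|\phi_U(t)|^{-2}+\frac{\mathbb Ee^{2t\operatorname{Im}A}}B\right\}dt\le Cr_n^2.$$

Taking $Y=1$ shows that $\bar k_1=O_p(h+r_n)$, and that $\bar k_2\to\mu_2f_X(x)>0$ in probability. Hence, for each choice of $Y$,

$$\frac1{n\bar k_2}\sum_jY_j\mathcal L_j=T_0-\frac{\bar k_1T_1}{\bar k_2}=\tau(x)+O_p(r_n).$$

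The direction of a vector is unchanged by positive scaling, and is locally Lipschitz in angular distance away from the origin. Applying this to $Y=\sin\Theta$ and $Y=\cos\Theta$ proves the theorem. ∎

## References

Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Konstantopoulos, T., Patie, P. and Sarkar, R. (2024). A new class of solutions to the van Dantzig problem, the Lee–Yang property, and the Riemann hypothesis. *Ann. Inst. Fourier* 74, 377–421.

Lukacs, E. (1968). Contributions to a problem of D. van Dantzig. *Theory Probab. Appl.* 13, 116–127.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97, 472–481.

Riesz, M. (1928). Sur les fonctions conjuguées. *Math. Z.* 27, 218–244.

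Salcedo, L. L. (1997). Representation of complex probabilities. *J. Math. Phys.* 38, 1710–1722. arXiv:hep-lat/9607044.

Salcedo, L. L. (2007). Existence of positive representations for complex weights. *J. Phys. A* 40, 9399. arXiv:0706.4359.

Salcedo, L. L. (2016). Gibbs sampling of complex-valued distributions. *Phys. Rev. D* 94, 074503.

Salcedo, L. L. (2018). Positive representations of complex distributions on groups. arXiv:1805.01698.

Seiler, E. and Wosiek, J. (2017). Positive representations of a class of complex measures. *J. Phys. A* 50, 495403.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. *J. Amer. Statist. Assoc.* 90, 1247–1256.

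Weingarten, D. (2002). Complex probabilities on $R^N$ as real probabilities on $C^N$ and an application to path integrals. *Phys. Rev. Lett.* 89, 240201.

Woolsey, N. and Huang, X. (2025a). Nonparametric regression for a circular response with error-in-covariate. arXiv:2508.15962.

Woolsey, N. and Huang, X. (2025b). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.
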